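\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\def\sX{{\mathsf X}} \def\sU{{\mathsf U}}
\def\cG{{\mathcal G}} \def\cP{{\mathcal P}} \def\cZ{{\mathcal Z}}
\def\E{\mathbb{E}} \def\be{\mathbf{e}} \def\eps{\varepsilon}
\def\ave#1{\langle #1 \rangle}
\def\cut{\operatorname{cut}}
\def\argmin{\operatornamewithlimits{arg\,min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Easier done than said: algorithms without values\\ for online Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A general way to design algorithms for Markov decision processes (MDPs) with arbitrarily changing costs is to replace the minimax regret by a computable upper bound, or relaxation, and to play so as to meet that bound. This paper asks how tight such a bound can be if it must be computed in polynomial time. For an MDP with $N$ state-action pairs and mixing time $\tau$, known bounds are within a factor $O(\sqrt{\tau\log N})$ of the minimax regret. We show that essentially no improvement is possible. Even with three actions, known transitions and full information, it is NP-hard to tell whether the minimax regret over $T$ steps is $O(\sqrt T)$ or $\Omega(\sqrt{\tau T})$. Strategies, however, are not subject to this limit. We give a polynomial-time strategy whose regret, on every uniformly mixing MDP and for all $T\ge\tau^2$, is within a factor $O((N^4\tau\log^2T)^{1/3})$ of the minimax regret of that MDP. Thus, unless $\mathrm P=\mathrm{NP}$, an efficient agent can perform polynomially better than any efficient relaxation can promise.
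\end{abstract}

\section{Introduction}

In an online Markov decision process \cite{EKM,YMS}, an agent steers a finite Markov chain with a known transition law, while the one-step costs change arbitrarily and are disclosed only after the fact. Performance is measured by the regret relative to the best stationary policy in hindsight. When all policies mix in time $\tau$, the regret over $T$ steps can be kept of order $\sqrt T$. The dependence on the mixing time has been lowered from $\tau^2$ \cite{EKM} to $\tau^{3/2}$ \cite{NGSA}, and then to $\sqrt\tau$ \cite{RWX} by optimizing over the state-action polytope as in \cite{DGS}. These bounds use nothing about the transition law except its size and its mixing time. The smallest regret attainable in a particular MDP, its \emph{minimax regret} or \emph{value}, may be much lower.

Guan, Raginsky and Willett \cite{GRW} proposed to make this value the starting point of algorithm design, extending the state-free framework of Rakhlin, Shamir and Sridharan \cite{RSS}. Taking the value itself to be intractable, they bound it by a \emph{relaxation}, add a \emph{stationarization error} for the transients of the chain, and extract a strategy from the bound. They point out that tightness must be traded against ease of computation, but do not quantify the trade. This leaves two questions. How close to the value can an efficiently computable relaxation be? And if it cannot be close, does the same limit apply to efficient strategies?

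We answer the first question up to a factor $\sqrt{\log N}$, where $N$ is the number of state-action pairs, and we answer the second in the negative. Unless $\mathrm P=\mathrm{NP}$, efficient upper bounds must lose a factor of order $\sqrt\tau$. An efficient strategy need lose only $\tau^{1/3}$, up to factors polynomial in $N$ and $\log T$. The reason for the difference is that an upper bound has to anticipate every part of the state-action polytope to which the costs might lead, whereas a strategy has to deal only with the parts it reaches.

To our knowledge, neither question has been studied before. The known hardness results for online MDPs \cite{EKM,ABKSS} let the environment change the transitions as well as the costs. Bhatia and Sridharan \cite{BS} bound the value of online problems with dynamics by sequential complexities. Boone and Maillard \cite{BM} prove hardness results for the asymptotic regret lower bound in reinforcement learning, where the model is unknown but stochastic. Closest in aim is the work of Gatmiry, Schneider and Jegelka \cite{GSJ} on state-free linear optimization. They attain the minimax regret up to a constant after preprocessing that is exponential in the dimension, and show that testing a regularizer for strong convexity is NP-hard. In our setting the state-free game is easy to approximate, and the difficulty comes from the dynamics.

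Several tools are borrowed. We use minimax duality as in \cite{AABR}, barrier regularization \cite{AHR,GRW}, and the stabilization of another regularizer by a logarithmic barrier \cite{BCL}. Our strategy works in phases \cite{YMS,GRW}, and within a phase it is an affine decision rule in the sense of \cite{BGGN}. Our reduction passes through a polytope containment problem, a source of hardness that goes back to Freund and Orlin \cite{FO}.

Section~\ref{sec:setup} states the problem, Section~\ref{sec:frame} develops two general lemmas, and Section~\ref{sec:main} derives the main results from them. Section~\ref{sec:end} lists what remains open. All proofs are in the Appendix.

\subsection{Summary of contributions}

\begin{enumerate}
\item We show that a strategy with small regret yields, at every point of the state-action polytope, an accurate \emph{step response}. The best step response at a given point is the solution of a small linear program (Lemma~\ref{lem:response}).
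\item We prove that it is NP-hard to distinguish value $O(\sqrt T)$ from value $\Omega(\sqrt{\tau T})$ (Theorem~\ref{thm:hard}). Hence stationarization is, up to a factor $O(\sqrt{\log N})$, the best polynomial-time method for bounding the value (Corollary~\ref{cor:hard}).
\item We give a polynomial-time strategy that superposes step responses (Theorem~\ref{thm:alg}). It never computes the value, yet its regret is within a factor $O((N^4\tau\log^2T)^{1/3})$ of it (Corollary~\ref{cor:alg}).
\end{enumerate}

\subsection{Notation}

The state and action spaces are $\sX$ and $\sU$, with $|\sU|\ge2$ and $N=|\sX||\sU|$. We write $\cP(\cdot)$ for the probability simplex and $\be_x$ for the point mass at $x$. Given the transition kernel $K$ and a signed vector $v$ on $\sX\times\sU$, put
\[
v_\sX(x)=\sum_u v(x,u),\qquad vK(y)=\sum_{x,u}v(x,u)K(y|x,u).
\]
For a function $h$ of the state, $\ave{v,h}$ means $\ave{v_\sX,h}$. If $v\ge0$, then $P_v(u|x)=v(x,u)/v_\sX(x)$ is the policy induced by $v$, defined arbitrarily where $v_\sX(x)=0$. Inequalities, absolute values and quotients of vectors are taken coordinatewise.

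\section{Problem formulation}\label{sec:setup}

We use the model of \cite{GRW}, with all cost functions bounded by one allowed:
\begin{center}
\begin{tabular}{|l|}\hline
Start from a given state $X_1$. In round $t=1,\dots,T$:\\
\quad the agent picks $U_t$, possibly at random, knowing $X_t$ and the past;\\
\quad a function $f_t:\sX\times\sU\to[-1,1]$ is revealed, and the agent pays $f_t(X_t,U_t)$;\\
\quad the next state $X_{t+1}$ is drawn from $K(\cdot|X_t,U_t)$.\\ \hline
\end{tabular}
\end{center}
The sequence $f_1,\dots,f_T$ is fixed in advance. We assume \emph{uniform mixing}: for an integer $\tau\ge1$, the state transition matrix $K_P$ of every stationary policy $P$ satisfies
\begin{equation}\label{eq:mix}
\|\mu K_P-\mu'K_P\|_1\le e^{-1/\tau}\|\mu-\mu'\|_1,\qquad \mu,\mu'\in\cP(\sX).
\end{equation}
The steady states of the stationary policies form the state-action polytope
\[
\cG=\{m\in\cP(\sX\times\sU):\ m_\sX=mK\}.
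\]

\subsection{Minimax regret and its certificates}

The regret and the value are
\[
R_T=\E\sum_{t=1}^Tf_t(X_t,U_t)-\min_{m\in\cG}\sum_{t=1}^T\ave{m,f_t},
\qquad V_T=\inf_{\text{strategies}}\ \sup_{f_1,\dots,f_T}R_T .
\]
Since the environment may end with zero costs, $V_S\le V_T$ for $S\le T$.

An \emph{instance} consists of a rational kernel satisfying \eqref{eq:mix}, an initial state, and the numbers $\tau$ and $T$ written in unary. A \emph{certificate} is a polynomial-time algorithm that maps each instance to a number $\widehat V_T\ge V_T$. The initial value of an admissible relaxation is such a number \cite[Prop.~2]{GRW}. So is a relaxation of the stationarized game plus a bound on the stationarization error, and so is any other a priori regret guarantee. The following baseline is essentially known \cite{RWX}.

\begin{proposition}\label{prop:base}
For every instance, $\sqrt{T/3}\le V_T\le2\sqrt{3\tau T\log N}+6\tau$.
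\end{proposition}
\begin{proof} See Appendix~\ref{app:base}. \end{proof}

For $T\ge\tau$, the upper bound is therefore a certificate within a factor $O(\sqrt{\tau\log N})$ of the value.

\subsection{Major challenges}

If the agent could jump freely between points of $\cG$, its regret would be $O(\sqrt{T\log N})$ on every instance. The factor $\sqrt\tau$ is the price of switching to a new policy and waiting for the chain to settle. Often the agent can do better by overshooting, that is, by briefly using some actions more, and others less, than the new steady state requires. But an action can be used less only if it is already in use. The available maneuvers thus vary over the exponentially many faces of $\cG$. We will use this to encode a hard problem in the value. To build a strategy, we must instead find good maneuvers locally and combine many of them without making any probability negative.

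\section{The general framework}\label{sec:frame}

\subsection{Following a sequence of steady states}

Let $I$ be the set of state-action pairs at which some element of $\cG$ is positive. For $m$ positive on $I$, let $\|v\|_m=\|v/m\|_2$, computed over $I$. All our strategies maintain the \emph{targets}
\begin{equation}\label{eq:ftrl}
m_t=\argmin_{m\in\cG}\Big\{\sum_{s<t}\ave{m,f_s}+H(m)-\Lambda\sum_{(x,u)\in I}\log m(x,u)\Big\}.
\end{equation}
Either $\Lambda\ge2$ and $H$ is a convex quadratic (possibly zero), or $\Lambda=0$ and $H$ is a positive multiple of the negative entropy. In both cases $m_t$ is unique and positive on $I$. The agent does not necessarily play the target. It chooses $\nu_t\in\cP(\sX\times\sU)$ as a function of $f_1,\dots,f_{t-1}$, and draws $U_t$ from $P_{\nu_t}(\cdot|X_t)$.

\begin{lemma}\label{lem:follow}
\begin{enumerate}
\item[(a)] If $\Lambda\ge2$, then $\|m_{t+1}-m_t\|_1\le\|m_{t+1}-m_t\|_{m_t}\le2/\Lambda$.
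\item[(b)] If $H$ is $\sigma$-strongly convex in a norm $\|\cdot\|\ge\|\cdot\|_1$, then $\|m_{t+1}-m_t\|\le1/\sigma$.
\item[(c)] With $\operatorname{osc}H=\max_\cG H-\min_\cG H$,
\begin{multline*}
R_T\le\operatorname{osc}H+\Lambda N\log T+6\tau+\sum_{t=1}^T\|m_{t+1}-m_t\|_1\\
+\sum_{t=1}^T\|\nu_t-m_t\|_1+2\tau\sum_{t<T}\|(\nu_{t+1})_\sX-\nu_tK\|_1 .
\end{multline*}
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:follow}. \end{proof}

We call the terms of the last sum \emph{defects}. Stationarization is the choice $\nu_t=m_t$, under which every movement of the state marginal of the target is a defect and is charged $2\tau$ times.

\subsection{Step responses}

Fix positive integers $B$ and $q$, and let $S=q^2B$. A \emph{step response} is a distribution $\bar m\in\cP(\sX\times\sU)$ together with signed vectors $\psi_1,\dots,\psi_B$ on $\sX\times\sU$, such that
\begin{equation}\label{eq:resp}
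\|\bar m_\sX-\bar mK\|_1\le\frac2S,\qquad(\psi_1)_\sX=0,\qquad(\psi_{k+1})_\sX=\psi_kK\ \ (k<B),\qquad\frac1B\sum_{k=1}^B|\psi_k|\le\bar m .
\end{equation}
In words, $\bar m$ is nearly a steady state, $\psi$ is a perturbation that starts from rest and obeys the dynamics, and $\bar m$ leaves enough room for $\psi$. The \emph{error} of the response at a point $m$ in a direction $\delta$ is
\begin{equation}\label{eq:err}
\|\bar m-m\|_1+\frac1B\sum_{k=1}^B\Big\|\psi_k-\frac{\delta}{2q}\Big\|_1 .
\end{equation}
Minimizing \eqref{eq:err} subject to \eqref{eq:resp} is a linear program with $O(NB)$ variables and constraints.

\begin{lemma}\label{lem:response}
If $m+\delta$ and $m-\delta$ belong to $\cG$, then some step response has error at most $2V_S/S$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:response}. \end{proof}

We use this lemma in both directions. A single pair $(m,\delta)$ with no accurate response proves that the value is large. If the value is small, the linear program finds an accurate response wherever the agent needs one.

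\section{Values versus algorithms}\label{sec:main}

\subsection{The value is hard to approximate}

\begin{theorem}\label{thm:hard}
There are absolute constants $c,C>0$ and a polynomial-time procedure with the following property. Given a Boolean formula and an integer $\tau\ge2$, it produces an MDP with three actions that satisfies \eqref{eq:mix}, with $N$ depending only on the formula. For every initial state and every $T\ge(N\tau)^3$,
\[
V_T\le C\sqrt T\ \text{ if the formula is unsatisfiable},\qquad V_T\ge c\sqrt{\tau T}\ \text{ if it is satisfiable}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:hard}. \end{proof}

The MDP has a state $a$ from which probability leaks slowly into a state $b$. To settle quickly at a new steady state, the agent must be able to shift probability between $a$ and $b$ at once. Every action that feeds $a$ or $b$ also scatters probability over the vertices of a graph. The agent can always cancel this side effect if the graph has no large cut, and a large cut identifies a face of $\cG$ on which it cannot.

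\begin{corollary}\label{cor:hard}
Suppose $\mathrm P\ne\mathrm{NP}$. For each fixed $\tau\ge2$, no certificate satisfies $\widehat V_T<(c/C)\sqrt\tau\,V_T$ on all instances with $T\ge\tau^2$. Moreover, for fixed $k,\eps>0$, no certificate satisfies $\widehat V_T=O\big((N\log T)^k\tau^{1/2-\eps}\big)V_T$ on all instances with $\tau\ge2$ and $T\ge\tau^2$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:cor}. \end{proof}

\subsection{A strategy that does better}

The strategy has one integer parameter $q\ge1$. It uses step responses with $B=\tau$ and $S=q^2\tau$, and the targets \eqref{eq:ftrl} with $H=0$ and $\Lambda=8Nq\tau$. Let $D$ be the dimension of $\cG$, so that $1\le D\le N$. Time is divided into phases of $\tau$ rounds, the last of which may be shorter.
\begin{center}
\begin{tabular}{|l|}\hline
In the first round $t_0$ of a phase:\\
\quad choose a $\|\cdot\|_{m_{t_0}}$-orthonormal basis $\delta_1,\dots,\delta_D$ of the span of $\cG-\cG$;\\
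\quad for each $j$, find a step response $(\bar m^j,\psi^j)$ of least error for $(m_{t_0},\delta_j)$.\\
In each round $t$ of the phase:\\
\quad if $t>t_0$, define $y_{t,j}$ by $m_t-m_{t-1}=\frac1{2qD\tau}\sum_jy_{t,j}\delta_j$;\\[3pt]
\quad set $\nu_t=\frac1D\sum_j\big(\bar m^j+\frac1\tau\sum_{s=t_0+1}^ty_{s,j}\psi^j_{t-s+1}\big)$ and play $P_{\nu_t}$.\\[3pt] \hline
\end{tabular}
\end{center}
Each round requires one convex minimization, and each phase requires $D$ linear programs. The targets and the bases enter only through the objective \eqref{eq:err} and the coefficients $y_{t,j}$, which will be seen to lie in $[-1,1]$. Rounding them, with $y_{t,j}$ kept in that interval, therefore preserves all constraints. With polynomially many bits of precision it adds at most $1/2$ to the regret bound. Thus the strategy runs in polynomial time.

\begin{theorem}\label{thm:alg}
For every instance and every $q$ with $S=q^2\tau\le T$, the strategy is well defined, and for every cost sequence
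\[
R_T\le8N^2\sqrt{\tau S}\,\log T+\frac TS\,(12V_S+10\tau).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:alg}. \end{proof}

\begin{corollary}\label{cor:alg}
There is a polynomial-time strategy which, on every instance with $T\ge\max\{\tau^2,2\}$ and for every cost sequence, achieves
\[
R_T\le132\,(N^4\tau\log^2T)^{1/3}\;V_T .
\]
\end{corollary}
\begin{proof} See Appendix~\ref{app:cor}. \end{proof}

The parameter $q$ is tuned using only $N$, $\tau$ and $T$. By Corollary~\ref{cor:hard}, unless $\mathrm P=\mathrm{NP}$, the performance of this strategy cannot be established by any relaxation whose initial value is computable in polynomial time.

\section{Conclusions}\label{sec:end}

The factor $\sqrt\tau$ lost by stationarization is unavoidable for anyone who must state a regret bound in polynomial time, unless $\mathrm P=\mathrm{NP}$. It is not unavoidable for an agent who only has to play. Passing from the value to an algorithm through a computable relaxation is therefore a strictly limited method of design.

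We have not determined the best ratio for strategies. Corollary~\ref{cor:alg} improves on the ratio of Proposition~\ref{prop:base} only when $\tau$ exceeds roughly $N^8$. This is enough for the separation, but we have no reason to think that either exponent is optimal. In particular, Theorem~\ref{thm:hard} does not exclude a polynomial-time strategy that is within a polylogarithmic factor of the value on every instance.

\appendix

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

Fix an action $u_0$ and independent uniform signs $\xi_t$. Let $f_t(x,u)=\xi_t$ if $u=u_0$, and $f_t(x,u)=-\xi_t$ otherwise. Every strategy has expected cost zero, and the best stationary policy pays $-|W|$, where $W=\sum_t\xi_t$. By H\"older's inequality,
\[
V_T\ge\E|W|\ge(\E W^2)^{3/2}(\E W^4)^{-1/2}\ge\sqrt{T/3}.
\]

For the upper bound, apply Lemma~\ref{lem:follow} with $\Lambda=0$, $H(m)=\sigma\sum m\log m$ and $\nu_t=m_t$. This $H$ is $\sigma$-strongly convex in $\|\cdot\|_1$, so each movement and each defect is at most $1/\sigma$. Hence $R_T\le\sigma\log N+3\tau T/\sigma+6\tau$. Optimize over $\sigma$.

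\section{Proof of Lemma~\ref{lem:follow}}\label{app:follow}

Let $v=m_{t+1}-m_t$. Adding the first-order optimality conditions for $m_t$ and $m_{t+1}$ gives
\[
\ave{\nabla H(m_{t+1})-\nabla H(m_t),v}+\Lambda\sum_I\frac{v^2}{m_tm_{t+1}}\le-\ave{v,f_t}\le\|v\|_1 .
\]
Both terms on the left are nonnegative. In case (b) the first is at least $\sigma\|v\|^2$, which proves (b). For (a), let $r=\|v\|_{m_t}$. Then $\|v\|_1\le r\|m_t\|_2\le r$ and $m_{t+1}\le(1+r)m_t$. So $\Lambda r^2/(1+r)\le r$, and $r\le1/(\Lambda-1)\le2/\Lambda$.

For (c), let $\Phi$ be the sum of the two regularizers in \eqref{eq:ftrl}. The be-the-leader inequality \cite[Lemma~3.1]{CBL} states that $\sum_t\ave{m_{t+1}-m,f_t}\le\Phi(m)-\Phi(m_1)$ for $m\in\cG$. Given $m^*\in\cG$, take $m=(1-1/T)m^*+m_1/T$. Since $m\ge m_1/T$,
\begin{equation}\label{eq:btl}
\sum_t\ave{m_{t+1}-m^*,f_t}\le\operatorname{osc}H+\Lambda N\log T+2 .
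\end{equation}
Let $\mu_t$ be the law of $X_t$ and $z_t=\|\mu_t-(\nu_t)_\sX\|_1$. The law of $(X_t,U_t)$ is at distance $z_t$ from $\nu_t$, so
\[
\E f_t(X_t,U_t)\le\ave{m_{t+1},f_t}+\|m_{t+1}-m_t\|_1+\|\nu_t-m_t\|_1+z_t .
\]
By \eqref{eq:mix}, $z_{t+1}\le e^{-1/\tau}z_t+\|(\nu_{t+1})_\sX-\nu_tK\|_1$. Also $z_1\le2$ and $(1-e^{-1/\tau})^{-1}\le2\tau$. Hence $\sum_tz_t$ is at most $4\tau$ plus $2\tau$ times the sum of the defects. Combine this with \eqref{eq:btl}.

\section{Proof of Lemma~\ref{lem:response}}\label{app:response}

We show that the agent can track a random walk on the segment $[m-\delta,m+\delta]$, and then correlate its motion with the steps of the walk.

Let $Z_0=0,Z_1,\dots,Z_{q^2}$ be a simple random walk stopped on reaching $\pm q$. Put $\xi_j=Z_j-Z_{j-1}$ and $p=q^{-2}\sum_j\E\xi_j^2$. Then $p=q^{-2}\E Z_{q^2}^2\ge\Pr(|Z_{q^2}|=q)$. Also $p\ge\Pr(|Z_{q^2}|<q)$, because on that event every $\xi_j^2$ equals one. Thus $p\ge1/2$.

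Split the rounds $1,\dots,S$ into $q^2$ blocks of length $B$. For $t$ in block $j$, let $M_t=m+Z_j\delta/q\in\cG$. Call a process \emph{adapted} if its values in block $j$ are functions of $Z_1,\dots,Z_j$. Let $\mathcal N$ be the set of adapted processes $\nu_t\in\cP(\sX\times\sU)$ with $(\nu_1)_\sX=\be_{X_1}$ and $(\nu_{t+1})_\sX=\nu_tK$.

Fix an adapted cost process $f$ and $\eps>0$. On each realization of $f$, run a strategy whose worst-case regret over $S$ rounds is at most $V_S+\eps$. The resulting conditional laws of $(X_t,U_t)$ form an element $\nu$ of $\mathcal N$. Since $M$ is a martingale and $M_S\in\cG$,
\[
\E\sum_t\ave{\nu_t-M_t,f_t}=\E\sum_t\ave{\nu_t-M_S,f_t}\le V_S+\eps .
\]
The left side is affine in each of $\nu$ and $f$, and both range over polytopes. By the minimax theorem, a single $\nu\in\mathcal N$ keeps it at most $V_S$ for all adapted $f$. Maximizing over $f$, we get
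\begin{equation}\label{eq:track}
\sum_{t=1}^S\E\|\nu_t-M_t\|_1\le V_S .
\end{equation}
Define
\[
\bar m=\frac1S\sum_{t=1}^S\E\nu_t,\qquad\psi_k=\frac1{2pq^2}\sum_{j=1}^{q^2}\E\big[\xi_j\,\nu_{(j-1)B+k}\big].
\]
We check the four conditions in \eqref{eq:resp}. First, $\bar m_\sX-\bar mK$ telescopes to $(\be_{X_1}-\E\nu_SK)/S$. Second, the state marginal of $\nu_{(j-1)B+1}$ is determined by $Z_1,\dots,Z_{j-1}$, so it is uncorrelated with $\xi_j$. The third condition is inherited from $\nu$ by linearity. The fourth follows from $|\xi_j|\le1$, $\nu_t\ge0$ and $2p\ge1$.

Finally, $\E M_t=m$, and $\E[\xi_jM_t]=\E[\xi_j^2]\,\delta/q$ for $t$ in block $j$. Replacing $\nu$ by $M$ in the two definitions would therefore give exactly $m$ and $\delta/(2q)$. By \eqref{eq:track}, each of the two terms in \eqref{eq:err} is at most $V_S/S$.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{A cut comparison problem}

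For a symmetric distribution $\lambda$ on $[n]^2$ and $A\subseteq[n]$, let $\cut_\lambda(A)$ be the probability that exactly one coordinate lies in $A$. We use the hardness of approximating Max-Cut \cite{Has} in the following form. There are rational constants $0<\alpha_1<\alpha_0<1$ and a polynomial-time map from formulas to weighted graphs of total weight one. The maximum cut is at least $1-\alpha_1$ if the formula is satisfiable, and at most $1-\alpha_0$ otherwise.

Put $\eta=\alpha_0-\alpha_1$. Delete isolated vertices, multiply all weights by $\eta$, and add a disjoint edge of weight $1-\eta$. The two thresholds become $\chi_i=1-\eta\alpha_i$, and
\[
(2-\chi_0)\chi_1=1+4\Delta_0,\qquad\text{where }\Delta_0=\eta^2(1-\alpha_0\alpha_1)/4>0 .
\]
Let $\omega$ be the law of a random edge with a uniformly random orientation, and let $d$ be its marginal on the vertex set $[n]$. Define two symmetric distributions with marginal $d$:
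\[
\lambda=(1-\chi_0/2)\,\omega+(\chi_0/2)\operatorname{diag}(d),\qquad\kappa=d\otimes d .
\]
With $p=d(A)$ we have $\cut_\kappa(A)=2p(1-p)\le1/2$. If the formula is satisfiable, it follows that
\begin{equation}\label{eq:yes}
\cut_\lambda(A)\ge\cut_\kappa(A)+2\Delta_0\quad\text{for some }A .
\end{equation}
If it is unsatisfiable, then
\begin{equation}\label{eq:no}
\cut_\lambda(A)\le\cut_\kappa(A)\quad\text{for all }A .
\end{equation}
To see this, assume $p\le1/2$ by symmetry, and note that $\cut_\lambda(A)\le(1-\chi_0/2)\min\{2p,\chi_0\}$. For $p\le\chi_0/2$ this is at most $2p(1-p)$. For $p\ge\chi_0/2$ we have $2p(1-p)\ge\chi_0(1-\chi_0/2)$.

Let $\cZ_\lambda\subseteq\cP([n])$ be the polytope of laws obtainable by drawing a pair from $\lambda$ and then selecting one of its coordinates by an arbitrary randomized rule. Define $\cZ_\kappa$ likewise. The support function of $\cZ_\lambda$ at $h\in\mathbb R^n$ is
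\begin{equation}\label{eq:supp}
\sum_{i,j}\lambda(i,j)\max\{h_i,h_j\}=\ave{d,h}+\frac12\int_{\mathbb R}\cut_\lambda(\{i:h_i>s\})\,ds ,
\end{equation}
and the same formula holds for $\kappa$. Hence \eqref{eq:no} implies $\cZ_\lambda\subseteq\cZ_\kappa$.

\subsection{The MDP}

The states form three layers. Layer 0 is a single state $o$. Layer 1 consists of the pairs $(i,j)\in[n]^2$ and two states $a',b'$. Layer 2 consists of the vertices $i\in[n]$ and two states $a,b$. The actions are $1,2,3$. Put $\theta=1-1/\tau$ and
\[
K(\cdot|x,u)=\theta K_0(\cdot|x,u)+(1-\theta)\be_o ,
\]
where $K_0$ is defined as follows.
\begin{itemize}
\item At $o$, actions $1,2,3$ lead to $\frac12(\lambda+\be_{a'})$, $\frac12(\kappa+\be_{a'})$ and $\frac12(\kappa+\be_{b'})$, respectively.
\item At $(i,j)$, action 1 leads to $i$ and the other two lead to $j$. Every action leads from $a'$ to $a$, and from $b'$ to $b$.
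\item Under every action, $a$ moves to $b$ with probability $1/\tau$ and otherwise stays put. The other states of layer 2 stay put.
\end{itemize}
Condition \eqref{eq:mix} holds because $\theta\le e^{-1/\tau}$.

\subsection{The satisfiable case}

Let $\beta=\Delta_0/48$. If $\tau<8/\beta$, Proposition~\ref{prop:base} gives the claim for a small enough $c$. So assume $\tau\ge8/\beta$.

Take $A$ as in \eqref{eq:yes}, and let $\Delta=\frac12(\cut_\lambda(A)-\cut_\kappa(A))\in[\Delta_0,\frac12]$. Define $h:\sX\to[0,1]$ by
\begin{gather*}
h(i)=\mathbf 1\{i\in A\},\qquad h(i,j)=\max\{h(i),h(j)\},\\
h(a)=h(a')=0,\qquad h(b)=h(b')=\Delta,\qquad h(o)=\tfrac12\ave{\lambda,h}.
\end{gather*}
By \eqref{eq:supp}, $\ave{\lambda,h}=\ave{\kappa,h}+\Delta$. Define $g$ by
\[
\sum_yK_0(y|x,u)h(y)=h(x)-g(x,u)+\frac\Delta\tau\mathbf 1\{x=a\}.
\]
Then $g\ge0$. It is nonzero only at $(o,2)$ and at those actions at a pair which select a coordinate with strictly smaller $h$. If $v$ has total mass zero, then $vK=\theta vK_0$, so
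\begin{equation}\label{eq:pot}
\ave{vK,h}-\ave{v,h}+\theta\ave{v,g}=\frac{\theta\Delta\,v_\sX(a)-\ave{v,h}}\tau\le\frac2\tau\|v\|_1 .
\end{equation}

Consider two policies that select a coordinate maximizing $h$ at every pair. At $o$, the first takes action 1 and the second takes action 3. Write their steady states as $m+\delta$ and $m-\delta$. Then $\ave{m,g}=\ave{\delta,g}=0$ and $\|\delta\|_1\le1$. Under the first policy, $a$ receives mass $\theta^2/(2\tau)$ per step and retains a fraction $\theta^2$ of its mass, so its stationary mass is $\theta^2/(2+2\theta)$. Under the second, its stationary mass is zero. The equality in \eqref{eq:pot} with $v=\delta$ now gives, since $\theta\ge1/2$,
\[
\ave{\delta,h}=\theta\Delta\,\delta_\sX(a)=\frac{\theta^3\Delta}{4(1+\theta)}\ge\beta .
\]

Set $B=\lfloor\beta\tau/4\rfloor\ge\beta\tau/8$, $q=\lfloor\sqrt{T/B}\rfloor$ and $S=q^2B\le T$. As $T\ge\tau^3$, we have $q\ge2\tau\ge16/\beta$. Lemma~\ref{lem:response} supplies a step response for $(m,\delta)$ with error $\eps\le2V_S/S$. From \eqref{eq:pot} with $v=\bar m-m$,
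\[
\theta\ave{\bar m,g}\le\frac2S+\frac{2\eps}\tau .
\]
Each $\psi_l$ has total mass zero, and $\ave{\psi_1,h}=0$. Sum \eqref{eq:pot} over $v=\psi_1,\dots,\psi_{k-1}$ and use \eqref{eq:resp}. For every $k\le B$, this gives
\[
\ave{\psi_k,h}\le\theta B\ave{\bar m,g}+\frac2\tau\sum_{l=1}^B\|\psi_l\|_1
\le\frac2{q^2}+\frac{2B\eps}\tau+\frac{2B}\tau\Big(\frac1{2q}+\eps\Big)
\le\frac{3\beta}{8q}+\eps .
\]
On the other hand, \eqref{eq:err} shows that the average of $\ave{\psi_k,h}$ over $k$ is at least $\beta/(2q)-\eps$. Therefore $\eps\ge\beta/(16q)$, and
\[
V_T\ge V_S\ge\frac{\beta qB}{32}\ge\frac\beta{64}\sqrt{BT}\ge\frac{\beta^{3/2}}{200}\sqrt{\tau T}.
\]

\subsection{The unsatisfiable case}

We show that the agent can follow slowly moving targets with no defects and with a lag of only two rounds. Superscripts $0,1,2$ on vectors denote restriction to a layer.

\paragraph{Routings.} A \emph{routing} is a signed vector $r=(r^0,r^1)$ on the state-action pairs of layers 0 and 1, with $r^1_\sX=\theta r^0K_0$. Its \emph{mass} is $r^0_\sX(o)$, and its \emph{output} is the vector $J(r)=\theta r^1K_0$ on the states of layer 2. For $m\in\cG$, the vector $r_m=(m^0,m^1)$ is a routing of mass $1/\tau$, and
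\begin{equation}\label{eq:bal}
m^2_\sX=J(r_m)+\theta m^2K_0 .
\end{equation}
Let $w(m)=m(o,1)+m(o,2)$, so that $J(r_m)$ puts mass $\theta^2w(m)/2$ on $a$. Solving \eqref{eq:bal}, we obtain
\begin{equation}\label{eq:steady}
m^2_\sX=\tau J(r_m)+\frac{\theta\tau}{1+\theta}\,w(m)\,z,\qquad\text{where }z=\frac{\theta^2}2(\be_b-\be_a).
\end{equation}

Suppose $m>0$. We construct routings $\zeta^\pm$ of mass zero such that
\begin{equation}\label{eq:conv}
J(\zeta^\pm)=\pm z,\qquad\|\zeta^\pm\|_1\le4,\qquad\zeta^+\ge-\frac{r_m}{w(m)},\qquad\zeta^-\ge-\frac{r_m}{m(o,3)} .
\end{equation}
Each is a difference $r'-r$ of nonnegative routings of mass one. For $\zeta^-$, let $r$ and $r'$ take actions 3 and 2 at $o$, respectively, and let both follow $P_m$ on layer 1. For $\zeta^+$, let $r$ take actions 1 and 2 at $o$ in proportion to $m$, and follow $P_m$ on layer 1. The output of this $r$ on $[n]$ is $\theta^2/2$ times a point in the convex hull of $\cZ_\lambda\cup\cZ_\kappa$. By \eqref{eq:no}, that hull is $\cZ_\kappa$. So some $r'$ that takes action 3 at $o$ has the same output on $[n]$. In both cases the outputs on $[n]$ cancel, and \eqref{eq:conv} follows.

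Now let $m'\in\cG$ satisfy $|m'-m|\le m/(2\tau)$. Put $s=w(m')-w(m)=m(o,3)-m'(o,3)$ and
\[
\phi(m,m')=\tau(r_{m'}-r_m)+\frac{\theta\tau}{1+\theta}\,|s|\,\zeta^{\operatorname{sign}s},
\]
where the last term is zero if $s=0$. This is a routing of mass zero. Note that $\theta/(1+\theta)\le1/2$, that $|s|\le\min\{w(m),m(o,3)\}/(2\tau)$, and that $|s|\le\|r_{m'}-r_m\|_1$. Hence \eqref{eq:steady} and \eqref{eq:conv} give
\begin{equation}\label{eq:phi}
J(\phi)=(m'-m)^2_\sX,\qquad\phi\ge-r_m,\qquad\|\phi\|_1\le3\tau\|r_{m'}-r_m\|_1 .
\end{equation}

\paragraph{Targets.} Let $\ell(x)=\tau$ on layers 0 and 1, and $\ell(x)=1$ on layer 2. Define the norm $\|v\|=\sum_{x,u}\ell(x)|v(x,u)|$. Every $m\in\cG$ satisfies $\|m\|\le3$ and $\ell(x)m_\sX(x)\le W(x)$, where
\[
W(o)=1,\quad W(i,j)=\tfrac12\big(\lambda(i,j)+\kappa(i,j)\big),\quad W(i)=d(i),\quad W=\tfrac12\text{ on }\{a,a',b,b'\}.
\]
These bounds sum to 15 over all state-action pairs. By the Cauchy--Schwarz inequality,
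\[
H(m)=\frac{15\sqrt T}2\sum_{x,u}\frac{\big(\ell(x)m(x,u)\big)^2}{W(x)}
\]
is $\sqrt T$-strongly convex in $\|\cdot\|$. On $\cG$ we have $0\le H(m)\le\frac{15}2\sqrt T\|m\|\le23\sqrt T$. Use the targets \eqref{eq:ftrl} with this $H$ and $\Lambda=4\tau$, and set $m_t=m_1$ for $t<1$. Here $I=\sX\times\sU$, so the targets are positive. Lemma~\ref{lem:follow} gives $|m_t-m_{t-1}|\le m_{t-1}/(2\tau)$ and $\|m_t-m_{t-1}\|\le1/\sqrt T$.

\paragraph{The strategy.} Let
\[
r_t=r_{m_{t-1}}+\phi(m_{t-1},m_t),\qquad\nu_t=\big(r_t^0,\ r_{t-1}^1,\ m_{t-2}^2\big).
\]
By \eqref{eq:phi}, $r_t$ is a nonnegative routing of mass $1/\tau$. The three layers of $\nu_t$ have masses $1/\tau$, $\theta/\tau$ and $\theta^2$, so $\nu_t$ is a probability distribution. We claim that $\nu_tK=(\nu_{t+1})_\sX$. On layer 0 both sides equal $1/\tau$. On layer 1 the claim holds because $r_t$ is a routing. On layer 2, \eqref{eq:bal} and \eqref{eq:phi} show that $\nu_tK$ equals
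\[
J(r_{t-1})+\theta m_{t-2}^2K_0=(m^2_{t-2})_\sX+J\big(\phi(m_{t-2},m_{t-1})\big)=(m^2_{t-1})_\sX .
\]
Thus all defects vanish. By \eqref{eq:phi}, the three layers contribute at most $4/\sqrt T$, $5/\sqrt T$ and $2/\sqrt T$ to $\|\nu_t-m_t\|_1$. Lemma~\ref{lem:follow}(c) yields
\[
V_T\le35\sqrt T+4\tau N\log T+6\tau .
\]
When $N\tau\le T^{1/3}$, this is at most $C\sqrt T$ for an absolute constant $C$.

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Fix a phase. By Lemma~\ref{lem:follow}(a), $m_t\le(1+2/\Lambda)^\tau m_{t_0}\le2m_{t_0}$ throughout the phase. So, for $t>t_0$,
\[
\|m_t-m_{t-1}\|_{m_{t_0}}\le2\|m_t-m_{t-1}\|_{m_{t-1}}\le\frac4\Lambda=\frac1{2qN\tau}.
\]
As the basis is orthonormal, $|y_{t,j}|\le1$. The last condition in \eqref{eq:resp} then gives $\nu_t\ge0$. Every $\psi^j_k$ has total mass zero, so $\nu_t$ is a probability distribution. It depends only on $f_1,\dots,f_{t-1}$.

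Since $\|\delta_j\|_{m_{t_0}}=1$, we have $|\delta_j|\le m_{t_0}$, and hence $m_{t_0}\pm\delta_j\in\cG$. By Lemma~\ref{lem:response}, each response found has error at most $\eps=2V_S/S$. Moreover,
\[
\nu_t-m_t=\frac1D\sum_j\Big[(\bar m^j-m_{t_0})+\frac1\tau\sum_{s=t_0+1}^ty_{s,j}\Big(\psi^j_{t-s+1}-\frac{\delta_j}{2q}\Big)\Big].
\]
Therefore $\|\nu_t-m_t\|_1\le\eps$.

If $t$ and $t+1$ lie in the same phase, the second and third conditions in \eqref{eq:resp} make all the $\psi$ terms cancel in $(\nu_{t+1})_\sX-\nu_tK$. The defect is then at most $2/S$. There are at most $T/\tau$ phase boundaries. At each of them, since $m_tK=(m_t)_\sX$, the defect is at most $2\eps+\|m_{t+1}-m_t\|_1\le2\eps+2/\Lambda$. Lemma~\ref{lem:follow} now gives
\[
R_T\le\Lambda N\log T+6\tau+\frac{6T}\Lambda+5\eps T+\frac{4\tau T}S .
\]
Here $\Lambda=8N\sqrt{\tau S}\ge16\sqrt S$, and $V_S\ge\sqrt{S/3}$ by Proposition~\ref{prop:base}. Thus $6T/\Lambda\le(T/S)V_S$, and
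\[
R_T\le8N^2\sqrt{\tau S}\log T+\frac TS(11V_S+10\tau).
\]
The remaining term $(T/S)V_S\ge1/2$ in the theorem covers the rounding.

\section{Proofs of Corollaries~\ref{cor:hard} and~\ref{cor:alg}}\label{app:cor}

For Corollary~\ref{cor:hard}, apply the supposed certificate to the MDP of Theorem~\ref{thm:hard} with $T=(N\tau)^3$. For the second statement, take $\tau=N^L$ with a sufficiently large integer constant $L$. In both cases the instance has polynomial size. If the formula is unsatisfiable, the assumed accuracy gives $\widehat V_T<c\sqrt{\tau T}$. If it is satisfiable, $\widehat V_T\ge V_T\ge c\sqrt{\tau T}$. This decides satisfiability in polynomial time.

For Corollary~\ref{cor:alg}, let $\rho=(N^4\tau\log^2T)^{1/3}\ge1$, and note that $\tau\le\sqrt T\le\sqrt3\,V_T$. If $T<\rho\tau$, any strategy has regret at most $2T\le4\rho V_T$. Otherwise, take the largest $q$ with $S=q^2\tau\le T/\rho$, so that $S\ge T/(4\rho)$. Theorem~\ref{thm:alg} and $V_S\le V_T$ give
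\[
R_T\le8\rho\sqrt T+4\rho(12V_T+10\tau)\le48(1+\sqrt3)\rho V_T\le132\rho V_T .
\]

\end{document}
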